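# The Generalized Facility Location Problem with a Relaxed Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study facility location when the cost of each facility is an arbitrary non-decreasing function of its number of clients, and the connection costs satisfy the triangle inequality along walks of three edges only up to a factor $\lambda$. Assuming $P\ne NP$, we determine the best polynomial time approximation factor up to an additive constant. It is $\ln\lambda-\ln\ln\lambda+O(1)$ as $\lambda\to\infty$, the same as for the uncapacitated problem. For $p$-th powers of a metric this is $p\ln 3-\ln p+O(1)$. The main step is a greedy algorithm for hard capacities whose analysis never shortcuts more than three edges. In a metric space, this algorithm also finds a solution of radius $3R$ that respects all capacities and whose opening cost is within a constant factor of the cheapest solution of radius $R$.

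## 1 Introduction

In the generalized facility location problem of Hajiaghayi, Mahdian and Mirrokni [10], every client must be assigned to a facility. Assigning client $j$ to facility $i$ costs $c_{ij}$, and a facility $i$ that receives $m$ clients costs $f_i(m)$. We assume throughout that the functions $f_i$ are non-decreasing. This version is also called universal facility location, and it includes facility location with hard capacities.

The two extreme kinds of connection costs are well understood. For arbitrary costs the approximation factor is logarithmic in the number of clients [10]. For metric costs it is constant [16, 14], and Bansal et al. [3] obtain $5+\epsilon$. To move between these extremes, [10] considers a triangle inequality that holds up to a parameter, and reports numerical estimates of the factor of its greedy algorithm. That analysis needs concave facility costs, for which the problem reduces to the uncapacitated one. We ask how much harder general facility costs make the problem as the parameter grows.

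Call the connection costs *$\lambda$-relaxed*, where $\lambda\ge1$, if

$$c_{ij}\le\lambda\,(c_{ij'}+c_{i'j'}+c_{i'j})$$

for all facilities $i,i'$ and clients $j,j'$. Let $\gamma(\lambda)$ be the root of $\gamma=1+(3\lambda-1)e^{-\gamma}$, so that $\gamma(\lambda)=\ln\lambda-\ln\ln\lambda+O(1)$ as $\lambda\to\infty$. Unless $P=NP$, even the uncapacitated problem has no approximation factor below $\gamma(\lambda)$. This is the argument of Guha and Khuller [9], which Fernandes et al. [8] extended beyond metrics. For the uncapacitated problem the bound is attained for metrics [11] and for squared metrics [8].

Hard capacities cause a new difficulty. Making room for one client may require moving a long chain of other clients. The metric analyses, whether by local search [16, 14] or by LP rounding [2], replace such a chain by a single edge. Under a relaxed inequality, the loss in this replacement grows with the length of the chain. Local search guarantees have been reported for squared metrics and for fixed powers of metrics [17, 18]. We know of no earlier guarantee for hard capacities that is logarithmic in $\lambda$.

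Our main result is a $(\gamma(\lambda)+B)$-approximation algorithm for all non-decreasing facility costs, where $B$ is an absolute constant (Theorem 2). Thus general facility costs raise the approximation threshold by at most an additive constant, uniformly in $\lambda$. We have not optimized the constant. Our proof gives $B=10^4$, so it does not improve the known factors for metrics.

The result follows from a theorem about hard capacities and arbitrary connection costs (Theorem 1). If a client may pay the length of a walk of three edges in place of its connection cost, then we can come within a constant factor of the original optimum.

Several ingredients are borrowed. Growing client budgets come from Jain et al. [12], and clients keep contributing after their budgets stop, as in Jain and Vazirani [13]. The idea of taking some facilities for free, so that the others have slack capacity, is due to Carr et al. [5] and An et al. [2]. We select the free facilities by the local ratio method [4], and we finish with scaling and greedy augmentation [9, 6]. The new parts are the rule that stops budgets at the dual prices of an assignment problem, and its analysis in Section 4.

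The rest of the paper has four sections. Section 2 reduces the problem to hard capacities and collects facts about assignments. Section 3 gives the algorithm for hard capacities, and Section 4 analyzes it. Section 5 derives the main result and treats other kinds of connection costs. Appendix A recalls the proof of the lower bound.

## 2 The problem

An instance has a set $\mathcal F$ of facilities, a set $\mathcal D$ of $n$ clients, and connection costs $c_{ij}\in\mathbb N$. Each facility has a non-decreasing function $f_i:\{0,\dots,n\}\to\mathbb N\cup\{\infty\}$ with $f_i(0)=0$, given as a table. A solution is a map $\psi:\mathcal D\to\mathcal F$. Its connection cost is $c(\psi)=\sum_jc_{\psi(j)j}$ and its facility cost is $\sum_if_i(|\psi^{-1}(i)|)$. We assume that a solution of finite cost exists.

In the *capacitated* problem, facility $i$ has an opening cost $f_i$ and an integer capacity $u_i\ge1$. A solution $(S,\psi)$ opens a set $S$ and assigns at most $u_i$ clients to each $i\in S$. We write $f(S)=\sum_{i\in S}f_i$, and similarly for other vectors.

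**Proposition 1.** *In polynomial time, each facility of a generalized instance can be replaced by capacitated copies with the same connection costs, so that the following holds. Every generalized solution gives a capacitated solution with at most four times its facility cost. Every capacitated solution gives a generalized solution with no larger facility cost. Both maps preserve the connection cost.*

*Proof.* Let $r$ range over $0,1,2,4,\dots$, up to the first value that bounds all finite values of $f_i$. Put $U(r)=\max\{m:f_i(m)\le r\}$. Copy $r$ has opening cost $r$, and we choose the capacities so that the copies up to $r$ have total capacity $U(r)$. Copies of capacity zero are discarded.

A load $m$ fits in the copies up to the least $r\ge f_i(m)$, and these cost at most $4f_i(m)$ in total. Conversely, if $r$ is the largest open copy, then the load is at most $U(r)$, so its cost is at most $r$. □

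We will work with two matrices of non-negative connection costs. We say that $d$ *dominates* $c$ if, for all $i,i',j,j'$,

$$c_{ij}\le d_{ij}\qquad\text{and}\qquad c_{ij}\le d_{ij'}+d_{i'j'}+d_{i'j}.\tag{1}$$

For example, $\lambda c$ dominates $c$ when $c$ is $\lambda$-relaxed. Our algorithm will pay according to $c$ and compete with solutions that pay according to $d$.

For vectors, $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum, and $x^+=x\vee0$. A number stands for a constant vector where needed. The vector $u^X$ agrees with $u$ on $X$ and is zero elsewhere.

Given penalties $\pi\in\mathbb R_{\ge0}^{\mathcal D}$ and capacities $\kappa\in\mathbb R_{\ge0}^{\mathcal F}$, let

$$G(\pi,\kappa)=\min\Big\{\sum_{i,j}d_{ij}x_{ij}+\sum_j\pi_j\Big(1-\sum_ix_{ij}\Big):\ x\ge0,\ \sum_ix_{ij}\le1,\ \sum_jx_{ij}\le\kappa_i\Big\}.$$

This is a minimum cost flow problem, and it has an integral optimum when $\kappa$ is integral. Put $z_i(v)=\max_j(v_j-d_{ij})^+$. By LP duality,

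$$G(\pi,\kappa)=\max_{0\le v\le\pi}\Phi_\kappa(v),\qquad\text{where }\ \Phi_\kappa(v)=\sum_jv_j-\sum_i\kappa_iz_i(v).\tag{2}$$

The *gain* of additional capacities $e\ge0$ is $\Delta_\pi(e\mid\kappa)=G(\pi,\kappa)-G(\pi,\kappa+e)$. The next lemma lists standard discrete convexity properties of flows (see [15]). It holds for every non-negative cost matrix.

**Lemma 1.**

*(a) If $\pi\le\pi'$ and $\kappa\ge\kappa'$, then $\Delta_\pi(e\mid\kappa)\le\Delta_{\pi'}(e\mid\kappa')$. In particular, the gain is subadditive in $e$.*

*(b) $\Delta_\pi(e\mid\kappa)\le\sum_ie_iz_i(\pi)$ and $\Delta_\pi(e\mid\kappa)\le8\Delta_\pi(e/8\mid\kappa)$.*

*(c) For all $\pi,\pi'$ and every number $\eta\ge0$,*

$$G(\pi,\kappa)+G(\pi',\kappa)\le G(\pi\wedge(\pi'+\eta),\kappa)+G((\pi-\eta)\vee\pi',\kappa).$$

*Proof.* For any $v,v'\ge0$, the vectors $v\wedge(v'+\eta)$ and $(v-\eta)\vee v'$ sum to $v+v'$. They also satisfy

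$$z_i(v\wedge(v'+\eta))\le\min\{z_i(v),z_i(v')+\eta\},\qquad z_i((v-\eta)\vee v')=\max\{z_i(v)-\eta,z_i(v')\}.$$

The two right-hand sides sum to $z_i(v)+z_i(v')$. Taking $v,v'$ optimal in (2) proves (c).

For $\eta=0$ and $\kappa\ge\kappa'$, the same relations give

$$\Phi_\kappa(v)+\Phi_{\kappa'+e}(v')\le\Phi_{\kappa+e}(v\wedge v')+\Phi_{\kappa'}(v\vee v').\tag{3}$$

Taking $v$ optimal for $(\pi,\kappa)$ and $v'$ optimal for $(\pi',\kappa'+e)$ proves (a).

For the first part of (b), evaluate $\Phi_{\kappa+e}$ at a vector that is optimal for $(\pi,\kappa)$. The second part holds because $G$ is convex in $\kappa$, by (2). □

We also need dual solutions for the costs $c$, without penalties. Put $q_i(\rho)=\max_j(\rho_j-c_{ij})^+$. If $u(S)\ge n$, a *price vector* for $S$ is a vector $\rho\ge0$ that maximizes

$$\sum_j\rho_j-\sum_{i\in S}u_iq_i(\rho).$$

The maximum equals the least $c$-cost of assigning all clients to $S$. If $u(S)<n$, the price vector is $\rho\equiv\infty$.

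**Lemma 2.** *Let $\rho$ be a price vector for $S$.*

*(a) If $\rho'$ is a price vector for $S'\supseteq S$, then so is $\rho\wedge\rho'$.*

*(b) For every $\ell\ge0$, we have $u(\{i\in S:q_i(\rho)>\ell\})\le|\{j:\rho_j>\ell\}|$.*

*Proof.* Both claims are immediate if $u(S)<n$, so assume $u(S)\ge n$. For (a), apply (3) to the costs $c$, with $\kappa=\kappa'=u^S$ and $e=u^{S'\setminus S}$, and use $\Phi_\kappa(\rho\vee\rho')\le\Phi_\kappa(\rho)$.

For (b), take an optimal integral assignment. By complementary slackness, a facility $i\in S$ with $q_i(\rho)>\ell$ is full, and each of its clients has $\rho_j=c_{ij}+q_i(\rho)>\ell$. □

## 3 The Greedy Algorithm

In this section and the next, the instance is capacitated and $d$ dominates $c$.

Procedure Grow receives a set $A$ of facilities that are already open, and it buys a further set $T$. Each client has a budget $\alpha_j$, which rises with time until it reaches the client's price. A facility is bought when its gain exceeds its cost, with four times the budgets serving as penalties. When computing gains, we count only one eighth of the capacity of a facility outside $A$. When computing prices, we count all of it.

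**Procedure Grow**
Input: A set $A\subseteq\mathcal F$.
Output: A set $T\subseteq\mathcal F\setminus A$ with $u(A\cup T)\ge n$, and weights $w_i\ge0$.
**begin**
1 **let** $T=\emptyset$, $\alpha=0$, $t=1$, and let $\rho$ be a price vector for $A$
2 **repeat**
3 &emsp;**let** $\alpha=\alpha\vee(\rho\wedge t)$
4 &emsp;**while** some $i\notin A\cup T$ has $\Delta_{4\alpha}(u^{\{i\}}/8\mid u^A+u^T/8)>f_i$
5 &emsp;&emsp;add $i$ to $T$ and **let** $t_i=t$
6 &emsp;compute a price vector $\rho'$ for $A\cup T$ and **let** $\rho=\rho\wedge\rho'$
7 &emsp;**let** $t=2t$
8 **until** $\rho\le\alpha$
9 **let** $w_i=u_i\,(q_i(\alpha)-t_i)^+$ for $i\in T$, and $w_i=0$ for $i\notin T$
**end**

A single run may produce an expensive solution. We will show that, when this happens, the optimal solution contains a constant fraction of the total weight $w$. The main algorithm uses these weights to pay for enlarging $A$.

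**Algorithm B: capacitated facility location with two cost matrices**
Input: Opening costs, capacities, and matrices $c,d$ satisfying (1).
Output: A solution that respects the capacities.
**begin**
1 **let** $A=\emptyset$ and $r_i=f_i$ for every $i$
2 **loop**
3 &emsp;run Grow on $A$, with the original costs $f$, to obtain $T$ and $w$
4 &emsp;record $A\cup T$ together with its cheapest assignment under $c$
5 &emsp;**if** $w=0$ **return** the cheapest recorded solution
6 &emsp;choose $i$ with $w_i>0$ that minimizes $\delta=r_i/w_i$
7 &emsp;**let** $r=r-\delta w$ and add $i$ to $A$
**end**

The algorithm runs in polynomial time. It calls Grow at most $|\mathcal F|+1$ times. Within a call, as long as $u(A\cup T)<n$, all budgets equal $t$ and at least one unit of demand is unserved. The gain in line 4 of Grow is then at least $(4t-\max_{i,j} d_{ij})/8$ for every remaining facility. Hence $u(A\cup T)\ge n$ after polynomially many doublings. From then on the prices are finite, have polynomial encoding length, and never increase. The procedure stops once $t$ exceeds them.

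Now fix one run of Grow, and let $\alpha$ and $T$ denote their final values. From here on, $t$ ranges over $1,2,4,\dots$, and we regard the procedure as continuing forever with no further changes. Put $T_t=\{i\in T:t_i\le t\}$, and put $t_i=\infty$ for $i\notin A\cup T$.

Let $\rho^t$ be the value of $\rho$ at the start of round $t$. By Lemma 2(a), it is a price vector for the facilities open at that moment. These vectors are non-increasing in $t$, and

$$\alpha_j=\max_t\min\{t,\rho^t_j\}.\tag{4}$$

It follows that the budgets used in round $t$ are $\alpha\wedge t$. We abbreviate

$$G(\pi)=G(\pi,u^A),\qquad\Gamma=G(\alpha).$$

**Lemma 3.** *The solution recorded for this run costs at most $f(A)+5\Gamma$.*

*Proof.* By Lemma 1(a), the gain of a purchased facility does not decrease if we evaluate it with the final budgets. These gains telescope, so $f(T)\le G(4\alpha)\le4\Gamma$.

The final prices satisfy $\rho\le\alpha$, and $q_i(\rho)\ge z_i(\rho)$ because $c\le d$. The connection cost is therefore

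$$\sum_j\rho_j-\sum_{i\in A\cup T}u_iq_i(\rho)\le\Phi_{u^A}(\rho)\le\Gamma.\qquad\square$$

## 4 The approximation factor

It remains to bound $\Gamma$. For each facility $i$ and client $j$, define the *levels*

$$a_i=\max_j(\alpha_j-d_{ij})^+,\qquad h_j=\max_i(a_i-d_{ij})^+,\qquad b_i=\max_j(\alpha_j-c_{ij})^+.$$

Thus $w_i=u_i(b_i-t_i)^+$ for $i\in T$. For all $i$ and $j$,

$$a_i\le b_i\qquad\text{and}\qquad a_i-d_{ij}\le h_j\le b_i+d_{ij}.\tag{5}$$

Only the last inequality needs an argument. If $h_j>0$, then $h_j=\alpha_{j'}-d_{i'j'}-d_{i'j}$ for some $i',j'$. By (1), this is at most $\alpha_{j'}-c_{ij'}+d_{ij}\le b_i+d_{ij}$. This is our only use of the three-edge inequality in (1).

The next lemma shows that the gaps $b_i-a_i$ are small in total. With (5), this will limit how many chains of reassignments can descend from a high level to a low one.

**Lemma 4.** $\ \sum_{i\in A}u_i(b_i-a_i)+w(\mathcal F)\le\Gamma$.

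*Proof.* Fix $\ell\ge0$ and let $t$ be the first round with $t>\ell$. Then $\rho^t$ is a price vector for $S=A\cup\{i\in T:t_i\le\ell\}$.

By (4), $\rho^t_j>\ell$ implies $\alpha_j>\ell$. Also by (4), $\alpha_j>\ell$ implies $\alpha_j\le\rho^t_j$, so $b_i>\ell$ implies $q_i(\rho^t)>\ell$. Lemma 2(b) now gives

$$u(\{i\in S:b_i>\ell\})\le|\{j:\alpha_j>\ell\}|.$$

Integrating over $\ell$, we get $\sum_{i\in A}u_ib_i+w(\mathcal F)\le\sum_j\alpha_j$. Finally, $\sum_j\alpha_j-\sum_{i\in A}u_ia_i\le\Gamma$ by (2). □

The purchasing rule enters the analysis through the following inequality.

**Lemma 5.** *If $0\le\pi\le4(\alpha\wedge t)$ and $X\cap(A\cup T_t)=\emptyset$, then*

$$\Delta_\pi(u^X\mid u^A)\le8f(X)+\frac18\sum_{i\in T_t}u_iz_i(\pi).$$

*Proof.* Let $\kappa=u^A+u^{T_t}/8$. Additional capacity cannot increase $G$, so

$$\Delta_\pi(u^X\mid u^A)\le\Delta_\pi(u^{T_t}/8\mid u^A)+\Delta_\pi(u^X\mid\kappa).$$

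Lemma 1(b) bounds the first term. By Lemma 1(a) and (b), the second term is at most $8\sum_{i\in X}\Delta_{4(\alpha\wedge t)}(u^{\{i\}}/8\mid\kappa)$. This is at most $8f(X)$, because the while loop of round $t$ ended without buying any member of $X$. □

Now fix any solution $(O,\sigma)$, and write $d_j=d_{\sigma(j)j}$ and $D=\sum_jd_j$. We partition $O\setminus A$ into the sets

$$O^-=\{o\in O\setminus A:\ a_o<8\ \text{ or }\ t_o\le a_o/2\},$$

$$O_t=\{o\in O\setminus(A\cup O^-):\ 8t\le a_o<16t\},\qquad t=1,2,4,\dots.$$

Consider an auxiliary assignment problem in which the facilities of $A\cup\bigcup_tO_t$ are available at full capacity. The connection costs are $d$, except that each client of a facility in $O_t$ pays a *surcharge* of $t/32$. Let $G'(\pi)$ be its optimal value with penalties $\pi$. Clearly $G'(\pi)\le G(\pi)$.

We bound $\Gamma$ in two steps. Lemma 6 shows that the surcharges are affordable. Lemma 7 shows that, with the surcharges in place, each facility of $O$ matters at only nine scales.

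**Lemma 6.** $\ G'(\alpha)\le2D+8f(O)+8n+2w(O)+\frac7{32}\Gamma$.

*Proof.* We construct a partial assignment $M$. Its *cost* means its $d$-cost plus the penalties $\alpha_j$ of its unserved clients. We add the surcharges at the end.

Start from $\sigma$, and leave the clients of the facilities in $O^-$ unserved. A client $j$ of $o$ has $\alpha_j\le d_j+a_o$. If $t_o\le a_o/2$, then $u_oa_o\le2w_o$. So the initial cost of $M$ is at most

$$D+8n+2w(O).\tag{6}$$

We process the values of $t$ in *decreasing* order, starting from the largest one with $O_t\ne\emptyset$. Step $t$ changes only clients with $h_j\ge2t$, and it either assigns them to $A$ or leaves them unserved. Consequently, at the start of step $t$:

(∗) If $M$ serves $j$, and either $h_j<4t$ or $M(j)\notin A$, then $M(j)=\sigma(j)$.

*Step $t$.* Define the penalties

$$\pi_j=\min\{\alpha_j,\ t,\ (h_j-t)^+\},$$

and let $N$ be an optimal integral assignment for $G(\pi)$. Divide each $i\in A$ into $u_i$ slots. In each of $M$ and $N$, place the clients of $i$ in distinct slots.

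Every client $j_1$ with $M(j_1)\in O_t$ starts a *chain* $j_1,j_2,\dots$, as follows. If $N$ puts $j_m$ in a slot that is occupied in $M$, then $j_{m+1}$ is the occupant of that slot in $M$. Otherwise the chain ends at $j_m$. Both assignments are matchings, and $j_1$ occupies no slot of $A$ in $M$. Hence the chains are finite, and they share no clients or slots.

We distinguish three types of *bad* chains.

1. The first client has $h_{j_1}<4t$.
2. The first client has $h_{j_1}\ge4t$, and some client has $h_j<2t$.
3. All clients have $h_j\ge2t$, and the last client is unserved in $N$ and has $\alpha_j>t$.

All other chains are *good*. Step $t$ makes $M$ agree with $N$ on all clients of good chains. This preserves feasibility, and it changes only clients with $h_j\ge2t$.

*The cost of the changes.* Let $N'$ be obtained from $N$ by the opposite exchange, in which the clients of good chains take the places they had in $M$. Then $N'$ is a feasible partial assignment to $A\cup O_t$. If the last client $j$ of a good chain is unserved in $N$, then $\pi_j=\alpha_j$. Therefore the increase in the cost of $M$ equals the saving of $N'$ over $N$ under the penalties $\pi$. This is at most $\Delta_\pi(u^{O_t}\mid u^A)$.

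Each $o\in O_t$ has $t_o>a_o/2>t$, so Lemma 5 applies. By (5),

$$z_i(\pi)\le\min\{t,(b_i-t)^+\},$$

which is the length of $[t,2t]\cap[0,b_i]$. Over all $t\ge t_i$, these lengths sum to $(b_i-t_i)^+$. So all steps together increase the cost of $M$ by at most

$$8f(O)+w(\mathcal F)/8\le8f(O)+\Gamma/8.\tag{7}$$

*The surcharges.* After step $t$, the clients that remain at $O_t$ are the first clients of the bad chains. Later steps add none. Let $n_1(t),n_2(t),n_3(t)$ be the numbers of bad chains of the three types.

For a chain of type 1, (∗) and (5) give $d_{j_1}\ge a_{\sigma(j_1)}-h_{j_1}>4t$. Each client starts a chain in at most one step, so

$$\sum_tt\,n_1(t)\le D/4.\tag{8}$$

For a chain of type 2, let $j_r$ be its first client with level below $2t$. Let $j_s$ be the last earlier client with level at least $4t$. For $s\le m<r$, let $i_m=N(j_m)=M(j_{m+1})$, which belongs to $A$. By (∗), $i_m=\sigma(j_{m+1})$.

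We could modify $N$ by leaving $j_s$ unserved and moving each of $j_{s+1},\dots,j_{r-1}$ into the slot of its predecessor. Since $N$ is optimal and $\pi_{j_s}\le t$,

$$\sum_{m=s}^{r-1}d_{i_mj_m}\le t+\sum_{m=s+1}^{r-1}d_{j_m}.\tag{9}$$

Let $\varphi(x)=\min\{\max\{x,2t\},4t\}$. This function is non-decreasing and 1-Lipschitz, so (5) gives

$$2t=\varphi(h_{j_s})-\varphi(h_{j_r})\le\sum_{m=s}^{r-1}\Big(d_{i_mj_m}+\varphi(b_{i_m})-\varphi(a_{i_m}-d_{j_{m+1}})\Big).$$

For a client $j$ with $\sigma(j)\in A$, let $I_j$ be the interval $[a_{\sigma(j)}-d_j,\ b_{\sigma(j)}]$. Combining the last inequality with (9), we obtain

$$t\le\sum_{m=s+1}^{r}\big|I_{j_m}\cap[2t,4t]\big|+\sum_{m=s+1}^{r-1}d_{j_m}.$$

We sum this over all chains of type 2 and all $t$. The chains of one step are disjoint, so the first terms total at most $\sum_j|I_j|$. By Lemma 4, this is at most $\Gamma+D$. Every client in the second sum has $2t\le h_j<4t$, which holds for at most one $t$. So the second terms total at most $D$. Thus

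$$\sum_tt\,n_2(t)\le\Gamma+2D.\tag{10}$$

The last client of a chain of type 3 is unserved in $N$ and has $\pi_j=t$. Evaluate $N$ with the penalties $\pi\wedge\frac t2$, and then apply Lemma 1(c) with $\pi'=\alpha\wedge\frac t2$ and $\eta=0$. Since $\pi\vee\pi'\le\alpha\wedge t$, this gives

$$\tfrac t2\,n_3(t)\le G(\pi)-G(\pi\wedge\tfrac t2)\le G(\alpha\wedge t)-G(\alpha\wedge\tfrac t2).$$

The right-hand side telescopes, so

$$\sum_tt\,n_3(t)\le2\Gamma.\tag{11}$$

By (8), (10) and (11), the surcharges total at most $(3\Gamma+3D)/32$. Adding (6) and (7) proves the lemma. □

**Lemma 7.** $\ \Gamma\le2G'(\alpha)+72f(O)+3n+\Gamma/4$.

*Proof.* For each $t$, define two penalty vectors

$$\pi^t=\big((\alpha\wedge6t)-2t\big)^+,\qquad\mu^t=\big((\alpha\wedge3t)-2t\big)^+.$$

Lemma 1(c), applied to $\alpha\wedge6t$ and $\mu^t$ with $\eta=2t$, gives

$$G(\alpha\wedge6t)-G(\alpha\wedge3t)\le G(\pi^t)-G(\mu^t).$$

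We also have $\pi^t\wedge(\alpha\wedge t)=\mu^t$ and $\pi^t\vee(\alpha\wedge t)\le\alpha\wedge4t$. So Lemma 1(c), applied to the auxiliary problem with $\eta=0$, gives

$$G'(\pi^t)-G'(\mu^t)\le G'(\alpha\wedge4t)-G'(\alpha\wedge t).$$

Since $G'(\mu^t)\le G(\mu^t)$, these two inequalities imply

$$G(\alpha\wedge6t)-G(\alpha\wedge3t)\le\big[G'(\alpha\wedge4t)-G'(\alpha\wedge t)\big]+\big[G(\pi^t)-G'(\pi^t)\big].$$

Summing over $t$ and using $G(\alpha\wedge3)\le3n$, we get

$$\Gamma\le3n+2G'(\alpha)+\sum_t\big[G(\pi^t)-G'(\pi^t)\big].\tag{12}$$

For every facility $i$,

$$z_i(\pi^t)\le\min\{4t,(a_i-2t)^+\}\le\big|[2t,6t]\cap[0,b_i]\big|.\tag{13}$$

Let $X_t$ consist of the facilities $o\in\bigcup_{t'}O_{t'}$ that have $a_o>2t$ and a surcharge below $4t$. By (13), the other facilities of this union contribute zero to the dual objective (2) for $G'(\pi^t)$, at every feasible $v$. We can therefore delete them without changing $G'(\pi^t)$. Removing the remaining surcharges can only lower the value. Hence

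$$G(\pi^t)-G'(\pi^t)\le\Delta_{\pi^t}(u^{X_t}\mid u^A).$$

Lemma 5 applies, since $\pi^t\le4(\alpha\wedge t)$ and every $o\in X_t$ has $t_o>a_o/2>t$. A facility of $O_{t'}$ belongs to $X_t$ only if $t'/128<t<8t'$, which leaves at most nine values of $t$. Also, every point lies in at most two of the intervals $[2t,6t]$. By (13) and Lemma 4, the sum in (12) is at most

$$72f(O)+\frac18\sum_{i\in T}2u_i(b_i-t_i)^+\le72f(O)+\Gamma/4.\qquad\square$$

We can now prove the guarantee of the algorithm. Let $K=1844$.

**Theorem 1.** *Consider a capacitated instance with non-negative rational costs in which $d$ dominates $c$. In deterministic polynomial time, one can find a solution $(S,\psi)$ such that every solution $(O,\sigma)$ satisfies*

$$f(S)+c(\psi)\le K\,\big(f(O)+d(\sigma)\big).$$

*Proof.* Let $Z=f(O)+d(\sigma)$. A matching computation finds a solution with $Z=0$ if there is one, and that solution also has cost zero under $c$. Otherwise we scale all costs to integer multiples of $20n$, so that $n\le Z/20$, and we run Algorithm B.

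Consider the first run of Grow in which $w(O)\le w(\mathcal F)/64$. There is such a run, because $w=0$ in the last one. The residual costs $r_i$ are always non-negative, and they vanish on $A$. Summing over the earlier runs, we therefore have

$$f(A)\le\sum\delta\,w(\mathcal F)\le64\sum\delta\,w(O)\le64f(O).$$

For the chosen run, Lemmas 6 and 7 give

$$\tfrac5{16}\Gamma\le88f(O)+4D+19n+4w(O)\le89Z+4w(O).$$

By Lemma 4, $4w(O)\le\Gamma/16$. Hence $\Gamma\le356Z$. By Lemma 3, the recorded solution costs at most $64Z+5\cdot356Z=KZ$. □

## 5 Generalizations

In this section we return to general facility costs, and then specialize the results to several kinds of connection costs.

### 5.1 Non-decreasing facility cost functions

Proposition 1 and Theorem 1, with $d=\lambda c$, give a factor of $O(\lambda)$. However, $\lambda$ multiplies only the connection cost of the optimum. This allows us to use scaling and greedy augmentation [9, 6]. We perform the augmentation on the original instance, so the factor four of Proposition 1 affects only the additive constant.

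**Theorem 2.** *Let $B=10^4$. There is a deterministic polynomial time algorithm for generalized facility location with non-decreasing facility costs and $\lambda$-relaxed connection costs that has the following guarantee. For every solution with facility cost $F^*$ and connection cost $C^*$, and every $y\ge0$, its output costs at most*

$$(y+B)\,F^*+(1+\lambda e^{-y})\,C^*.$$

*In particular, it is a $(\gamma(\lambda)+B)$-approximation algorithm.*

*Proof.* We may take $\lambda\ge1$ to be the least valid parameter, which is rational and can be computed from $c$.

Let $\xi$ be a power of two with a positive, zero or negative exponent. Apply Proposition 1, and then apply Theorem 1 to the matrices $\xi c$ and $\xi\lambda c$. We obtain a generalized solution whose facility cost $F_0$ and connection cost $C_0$ satisfy

$$F_0+\xi C_0\le K(4F^*+\xi\lambda C^*).$$

For a suitable $\xi$, this implies

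$$F_0\le5KF^*\qquad\text{and}\qquad C_0\le9K\lambda C^*.\tag{14}$$

If $F^*,C^*>0$, take $F^*/2<\xi\lambda C^*\le F^*$. If $F^*=0$, take $K\xi\lambda C^*<1$, which forces $F_0=0$. If $C^*=0$, take $\xi>4KF^*$, which forces $C_0=0$. Polynomially many exponents cover all these cases. We try each of them, augment each solution as below, and return the best result.

Let $\kappa$ initially be the vector of loads, and let $C(\kappa)$ be the least connection cost under capacities $\kappa$. A *move* raises one capacity $\kappa_i$ to some $m\le n$ and is charged $f_i(m)$. Its *saving* is the decrease in $C(\kappa)$. While some move saves more than its charge, we make such a move with the least ratio of charge to saving. There are at most $n|\mathcal F|$ moves. At the end we take a cheapest assignment under $\kappa$. Since each $f_i$ is non-decreasing, its facility cost is at most $F_0$ plus the charges.

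Consider the moves that raise a single capacity to its load in the comparison solution. Their charges total at most $F^*$. Their savings total at least $C(\kappa)-C^*$, by Lemma 1(a) applied to $c$ with sufficiently large penalties. So if $C(\kappa)>C^*+F^*$, some move has ratio at most $F^*/(C(\kappa)-C^*)<1$.

Let $g(x)=1$ for $x\le C^*+F^*$, and $g(x)=F^*/(x-C^*)$ otherwise. This function is non-increasing. Hence the charge of each move we make is at most the integral of $g$ between the new and the old connection costs. The final connection cost is at most $C^*+F^*$, so it equals the integral of $g$ from zero to that cost. The total cost is therefore at most

$$F_0+\int_0^{C_0}g(x)\,dx\le F_0+C^*+F^*+F^*\big(\ln(C_0/F^*)\big)^+,$$

where the last term is zero if $F^*=0$ or $C_0=0$.

For every $s\ge0$ we have $(\ln x)^+\le s+xe^{-s}$. Taking $s=y+\ln(9K)$ and using (14), we bound the total cost by

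$$\big(y+5K+1+\ln(9K)\big)F^*+(1+\lambda e^{-y})\,C^*.$$

Finally, $5K+1+\ln(9K)<B$, and $y=\gamma(\lambda)$ satisfies $1+\lambda e^{-y}\le\gamma(\lambda)$. □

The following lower bound of [9, 8] shows that only the additive constant can be improved. We include its proof in Appendix A.

**Proposition 2.** *Fix a rational $\lambda\ge1$. Unless $P=NP$, uncapacitated facility location with connection costs in $\{1,3\lambda\}$ has no polynomial time approximation algorithm with a constant factor below $\gamma(\lambda)$.*

### 5.2 Other connection costs

By the *approximation threshold* of a problem we mean the infimum of the factors achievable in polynomial time. Part (c) below concerns the parameterized triangle inequality in the form used in [10].

**Theorem 3.** *Assume $P\ne NP$. Generalized facility location with non-decreasing facility costs has the following approximation thresholds. Each $O(1)$ term is bounded by an absolute constant.*

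*(a) For $\lambda$-relaxed costs, with $\lambda\ge2$ fixed and rational, the threshold is $\ln\lambda-\ln\ln\lambda+O(1)$.*

*(b) For $p$-th powers of a metric, with $p\ge1$ a fixed integer, it is $p\ln3-\ln p+O(1)$.*

*(c) For symmetric costs on $\mathcal F\cup\mathcal D$ that satisfy $c_{xz}\le\tau(c_{xy}+c_{yz})$, with $\tau\ge2$ fixed and rational, it is $2\ln\tau-\ln\ln\tau+O(1)$.*

*Proof.* Costs in $\{1,3\lambda\}$ are $\lambda$-relaxed. So (a) follows from Theorem 2, Proposition 2, and the equation $(\gamma-1)e^\gamma=3\lambda-1$.

The $p$-th power of a metric is $3^{p-1}$-relaxed, by convexity. Conversely, costs in $\{1,3^p\}$ are $p$-th powers of a metric in which any two clients, and any two facilities, are at distance two. This proves (b).

The costs in (c) are $\tau^2$-relaxed. Conversely, costs in $\{1,2\tau^2+\tau\}$ satisfy the inequality in (c) if we assign cost $2\tau$ to every pair of distinct clients and every pair of distinct facilities. So the threshold lies between $\gamma((2\tau^2+\tau)/3)$ and $\gamma(\tau^2)+B$. □

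Theorem 1 also covers the limiting case, in which only the largest distance matters. For equal opening costs, An et al. [1] approximate the radius within a factor of 11 without opening extra facilities. The next theorem allows arbitrary opening costs, loses a constant factor in them, and obtains the best possible radius.

**Theorem 4.** *Consider a capacitated instance in a metric space, and a number $R$. Suppose that some solution of opening cost $F^*$ assigns every client within distance $R$. Then in polynomial time one can find a solution of opening cost at most $KF^*$ that respects all capacities and assigns every client within distance $3R$. Unless $P=NP$, the number 3 cannot be decreased, whatever constant replaces $K$.*

*Proof.* Choose $W>Kf(\mathcal F)$. Let $d_{ij}=0$ if $i$ and $j$ are within distance $R$, and $d_{ij}=W$ otherwise. Define $c$ in the same way with $3R$ in place of $R$. Then $d$ dominates $c$. The solution given by Theorem 1 costs at most $KF^*<W$, so its radius is at most $3R$.

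For the last claim, represent a set cover instance with sets as uncapacitated facilities and elements as clients. A set is at distance one from its elements and at distance three from the other elements. A solution of radius less than three is a set cover, and set cover has no constant factor approximation unless $P=NP$ [7]. □

## A Proof of Proposition 2

We follow Guha and Khuller [9]. We use the theorem of Dinur and Steurer [7] that, for every $\epsilon>0$, it is NP-hard to approximate set cover on $n$ elements within a factor $(1-\epsilon)\ln n$.

Write $\gamma=\gamma(\lambda)$, and suppose that some algorithm has factor $\gamma'<\gamma$. For $\theta=\gamma-1$, the function $\beta\mapsto\theta\beta+1+(3\lambda-1)e^{-\beta}$ is minimized at $\beta=\gamma$, where its value is $\gamma(\theta+1)$. By continuity, there are a rational $\theta>0$ and a number $\delta>0$ such that, for all $\beta\ge0$,

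$$\theta\beta+1+(3\lambda-1)(e^{-\beta}-\delta)\ge\gamma'(\theta+1).\tag{15}$$

Take a set cover instance with optimum $k$, which we find by trying all values. Suppose that $n'$ elements are still uncovered, and make them the clients. Make each set a facility of cost $\theta n'/k$. Its connection cost is $1$ to its own elements and $3\lambda$ to all others. The optimum of this instance is at most $(\theta+1)n'$.

Suppose that the algorithm opens $\beta k$ sets, and that these leave a fraction $x$ of the clients uncovered. Then

$$\theta\beta+1+(3\lambda-1)x\le\gamma'(\theta+1).$$

It follows that $\beta\le\beta_0$, where $\beta_0=\gamma'(\theta+1)/\theta$. By (15),

$$x\le e^{-\beta}-\delta\le e^{-\beta-\delta}\le e^{-\beta(1+\delta/\beta_0)}.$$

We add the opened sets to the cover and repeat until every element is covered. The values of $\beta$ in all rounds but the last sum to at most $\ln n/(1+\delta/\beta_0)$. So the cover has at most

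$$k\Big(\frac{\ln n}{1+\delta/\beta_0}+\beta_0\Big)$$

sets. By [7], this implies $P=NP$. □
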